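\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Hi}{\mathcal H}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\etahat}{\widehat\eta}

\begin{document}

\begin{center}
\Large\bf A short proof of consistency for nonparametric regression\\ with discretely sampled curves
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of the theorem of Forzani, Fraiman and Llop on the mean square consistency of kernel and $k$-nearest neighbor estimators computed from discretely sampled curves. The proof also yields a necessary and sufficient condition for consistency. Two hypotheses of the original statement need correction, and we show by examples that the corrections cannot be omitted.
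\end{abstract}

\section{Introduction}

Functional data are recorded as finitely many measurements on each curve, while most of the theory is written for the \emph{full model}, in which whole trajectories are known. Kernel and nearest neighbor estimators see the curves only through their distances. In practice they are therefore run with an approximation $d_p$ of the metric $d$ used in the theory.

A general reference for the full model is \cite{FV}. When the regression function is not continuous, consistency is usually derived from a differentiation condition of Besicovitch type. This was done in \cite{Dev} for Euclidean spaces. In metric spaces it was done in \cite{CG,CD} for classification and in \cite{FFL12} for regression. See \cite{GPWW} for recent results on unbounded responses.

For discretized curves, Forzani, Fraiman and Llop \cite[Theorem 1]{FFL} state that consistency survives the replacement of $d$ by $d_p$, if the bandwidth is enlarged by the size of the discretization error. (See \cite{LY} for rates when the curves lie on a manifold.) Theirs is the only proof we know. It compares the weights of the two estimators on four sets of indices, with further subcases and moment computations. It then invokes two results for the full model, which rest on a metric version \cite{FFL12} of Stone's theorem \cite{Sto}. This suggests a question:
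\begin{itemize}
\item Can the consistency of the discretized estimator be read directly from its own weights?
\end{itemize}

It can. With high probability the discretized estimator uses all $N$ sample curves in the original ball, so each of its weights is $O(1/N)$. This one bound controls both the noise and the bias coming from inside the ball. What is left is the contribution of the curves outside the ball, and only there is the Lipschitz condition needed. No comparison of estimators, Stone-type theorem or approximation by continuous functions is required. The complete argument, including the full model, takes little more than a page and quotes no earlier consistency result.

The statement in \cite{FFL} needs care at two points.

First, the kernel is assumed to be regular and Lipschitz. A regular kernel jumps at $1$, and the proof in \cite{FFL} applies the Lipschitz bound across that point. If the bound is meant on $[0,\infty)$, no such kernel exists, and the theorem is true but empty. If it is meant on $[0,1]$, the theorem is false (Proposition \ref{counter}(i)). We therefore carry the size $J$ of the jump as a parameter. The setting of \cite{FFL} is the formal case $J=0$, and for actual kernels we determine exactly when its conclusion holds.

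Second, the Besicovitch condition is assumed there in probability. For bandwidths that vary with the point this is not enough, even when $d_p=d$ (Proposition \ref{counter}(ii)), so we assume it almost surely. The same correction to \cite{CG} is due to C\'erou. It is reported by Pestov \cite{Pes}, who showed that it is needed for the $k$-nearest neighbor ($k$-NN) classifier.

Section \ref{full} deals with the full model. Section \ref{discrete} contains the main theorem and its companion on rates. Section \ref{cases} gives applications and the counterexamples, which are proved in Appendix \ref{aux}. The main proof is in Appendix \ref{main}, which is independent of Section \ref{cases} and Appendix \ref{aux}.

\section{Consistency for fully observed curves}\label{full}

We write $\B(x,r)$ for the closed ball, set $0/0=0$, and make the following assumptions.
\begin{enumerate}
\item[K1)] The kernel $K$ is \emph{regular}: it is measurable and $c_1\ind_{[0,1]}\le K\le c_2\ind_{[0,1]}$, with $0<c_1<c_2<\infty$.
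\item[F1)] The metric space $(\Hi,d)$ is separable.
\item[F2)] The pairs $(\X,Y),(\X_1,Y_1),(\X_2,Y_2),\dots$ are i.i.d.\ in $\Hi\times\mathbb R$, and $Y=\eta(\X)+e$ with $\E(e\mid\X)=0$ and $\E(e^2\mid\X)=\sigma^2<\infty$.
\item[F3)] We have $|\eta|\le M$ for a constant $M$. With $\mu$ the law of $\X$, for $\mu$-almost every $x$,
\[
A(x,r):=\frac1{\mu(\B(x,r))}\int_{\B(x,r)}|\eta(z)-\eta(x)|\,d\mu(z)\longrightarrow0\qquad\text{as } r\downarrow0 .
\]
\end{enumerate}
By separability, the complement of the support of $\mu$ is a countable union of null balls, so $\X$ lies in the support almost surely. Put
\[
d_i=d(\X,\X_i),\qquad N(r)=\#\{i\le n:d_i\le r\},\qquad
\widehat A(r)=\frac1{N(r)}\sum_{i:\,d_i\le r}|\eta(\X_i)-\eta(\X)| .
\]
A \emph{bandwidth} is any positive measurable function of the curves $\X,\X_1,\dots,\X_n$. From now on, limits of random variables are in probability unless stated otherwise. As in \cite{FFL}, we consider bandwidths $h_n\to0$ of two types.
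\begin{enumerate}[(a)]
\item (Kernel) $h_n\ge h_n^*(\X)$, where $h_n^*$ is a nonrandom measurable function such that $n\mu(\B(x,h_n^*(x)))\to\infty$ for every $x$ in the support of $\mu$.
\item ($k$-NN with kernel) $h_n\ge H_n$, the $k_n$-th smallest of $d_1,\dots,d_n$, where $k_n\to\infty$ and $k_n/n\to0$.
\end{enumerate}
Condition (a) is weaker than the one in \cite{FFL}, which asks for growth faster than $\log n$. The estimator for the full model is
\[
\etahat_n(\X)=\frac{\sum_{i=1}^nK(d_i/h_n)Y_i}{\sum_{i=1}^nK(d_i/h_n)} .
\]

The Besicovitch condition passes from $\mu$ to the sample, however the radius depends on the curves.

\begin{lemma}\label{balls}
Assume F1--F3. If $R_n$ are bandwidths with $R_n\to0$ and $N(R_n)\to\infty$, then $\widehat A(R_n)\to0$.
\end{lemma}

The usual splitting into noise and bias then gives the following.

\begin{proposition}\label{weights}
Assume F1--F3, and let $h_n\to0$ be of type (a) or (b). Let $W_1,\dots,W_n\ge0$ be measurable functions of the curves with $\sum_iW_i\le1$. Suppose that, for a constant $\kappa$ and with probability tending to one,
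\begin{equation}\label{small}
\sum_iW_i=1\qquad\text{and}\qquad\max_iW_i\le\frac{\kappa}{N(h_n)} .
\end{equation}
Then $\E\big(\sum_iW_iY_i-\eta(\X)-T\big)^2\to0$, where
\begin{equation}\label{T}
T=\sum_{i:\,d_i>h_n}W_i\big(\eta(\X_i)-\eta(\X)\big).
\end{equation}
In particular, under K1, $\E(\etahat_n(\X)-\eta(\X))^2\to0$.
\end{proposition}

\section{Consistency for discretely sampled curves}\label{discrete}

Suppose now that each curve is available only through an approximation.
\begin{enumerate}
\item[H1)] We observe $\X^p=F_p(\X)$ and $\X_i^p=F_p(\X_i)$, where $F_p:\Hi\to\Hi$ is measurable. We write $d_{i,p}=d_p(\X,\X_i)=d(\X^p,\X_i^p)$.
\item[H2)] There are positive numbers $c=c_{n,p}\to0$ such that $n^2\,\E q^2\to0$, where
\[
q=\Prob\big(|d_1-d_{1,p}|\ge c\mid\X\big).
\]
\end{enumerate}
Limits are taken along any sequence of pairs $(n,p)$ with $n,p\to\infty$ on which the assumptions hold, and $h_n$ may depend on $p$. The Hilbert structure assumed in \cite{FFL} is not needed. For consistency, H2 is used only through the event $G=\{|d_i-d_{i,p}|<c\text{ for all }i\le n\}$, which satisfies
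\begin{equation}\label{G}
\Prob(G^c)\le n\,\E q\le(n^2\,\E q^2)^{1/2}\to0 .
\end{equation}

Given a second bandwidth $h_{n,p}$, the estimator is
\[
\etahat_{n,p}(\X)=\sum_{i=1}^nW_{i,p}Y_i,\qquad
W_{i,p}=\frac{K(d_{i,p}/h_{n,p})}{\sum_{j=1}^nK(d_{j,p}/h_{n,p})} .
\]
The conditions of \cite{FFL} on the two bandwidths are
\begin{enumerate}
\item[(H3.1)] $\E(c^2/h_n^2)\to0$;
\item[(H3.2)] $c\le h_{n,p}-h_n\le C_2c$ for a constant $C_2\ge1$.
\end{enumerate}
We write the Lipschitz condition, with constants $L,J\ge0$, as
\begin{equation}\label{lip}
|K(u)-K(v)|\le L|u-v|+J\,\ind_{\{v>1\}},\qquad0\le u\le1,\quad v\ge0 .
\end{equation}
A regular kernel that is Lipschitz on $[0,1]$ satisfies \eqref{lip} with $J=K(1)$. The proof in \cite{FFL} uses \eqref{lip} with $J=0$.

Let $S=\{i:d_{i,p}\le h_{n,p}\}$ index the curves that the estimator uses, and let
\[
\beta=\frac{\#\{i\in S:d_i>h_n\}}{|S|}
\]
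be the proportion of them outside $\B(\X,h_n)$. Let $T_{n,p}$ be the sum \eqref{T} for the weights $W_{i,p}$.

\begin{thm}\label{thm1}
Assume K1, F1--F3, H1 and H2. Let $h_n\to0$ be of type (a) or (b), and let $h_{n,p}$ satisfy (H3.2).
\begin{enumerate}[(i)]
\item If (H3.1) and \eqref{lip} hold and $J\beta\to0$, then
\begin{equation}\label{cons}
\lim_{n,p\to\infty}\E\big(\etahat_{n,p}(\X)-\eta(\X)\big)^2=0 .
\end{equation}
\item With or without the conditions in (i), \eqref{cons} holds if and only if $T_{n,p}\to0$.
\end{enumerate}
\end{thm}

\begin{remark}
For $J=0$ the condition on $\beta$ disappears, and (i) is both parts of \cite[Theorem 1]{FFL}, with F3 as above. Part (ii) identifies all the cases in which the conclusion of that theorem holds for a regular kernel.
\end{remark}

\begin{remark}
The proof uses the limit in F3 only to obtain $A(\X,h_n)\to0$, which is also the property on which the proof of \cite[Proposition 2]{FFL} relies. So the Besicovitch condition in probability is enough when the $h_n$ are constants.
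\end{remark}

A rate for $\etahat_n$ can be transferred as well.

\begin{thm}\label{thm2}
In the setting of Theorem \ref{thm1}, assume \eqref{lip}, and let $\gamma_n\to\infty$ satisfy
\[
\gamma_n\big(\E(c^2/h_n^2)+n^2\,\E q^2+J^2\,\E\beta^2\big)\to0 .
\]
Suppose also that either $\gamma_nn\,\E q\to0$, or $\sigma>0$ and $\gamma_n\Prob(N(h_n)=0)\to0$. If $\gamma_n\E(\etahat_n(\X)-\eta(\X))^2\to0$, then $\gamma_n\E(\etahat_{n,p}(\X)-\eta(\X))^2\to0$.
\end{thm}

\begin{remark}
The two alternatives do not appear in \cite[Theorem 2]{FFL}. The proof given there does use the first, since its final bound contains $\gamma_nn\,\E q$. The second is automatic for bandwidths of type (b) when $\sigma>0$.
\end{remark}

\section{Particular cases}\label{cases}

We now apply Theorem \ref{thm1}(ii) to arbitrary regular kernels. Neither \eqref{lip} nor (H3.1) is needed for the positive results.

\subsection{\rm\textit{Continuous regression functions and fine grids}}\label{fine}

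\begin{proposition}\label{suff}
In the setting of Theorem \ref{thm1}, each of the following implies \eqref{cons}:
\begin{enumerate}[(i)]
\item $\eta$ is continuous at $\mu$-almost every point;
\item for a constant $C$, we have $N(h_{n,p}+c)\le C|S|$ with probability tending to one.
\end{enumerate}
\end{proposition}

Condition (ii) holds on sufficiently fine grids. Suppose that $h_n$ does not depend on $p$. The gap $\Gamma_n=\min\{d_i-h_n:d_i>h_n\}$, with $\min\emptyset=\infty$, is positive. Hence there are positive numbers $\delta_n\to0$ with $\Prob(\Gamma_n\le(1+C_2)\delta_n)\to0$. If $c\le\delta_n$, then by \eqref{G} and (H3.2), with probability tending to one, $N(h_{n,p}+c)=N(h_n)=|S|$ and $\beta=0$.

Moreover, $n^2\,\E q^2\le2n^2\,\Prob(d(\X^p,\X)\ge c/2)$. So H2 holds with $c=\delta_n$ whenever $d(\X^p,\X)\to0$ and $p$ grows fast enough with $n$. This covers the discretization, smoothing and eigenfunction schemes of \cite[Section 4]{FFL}.

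\subsection{\rm\textit{An adjusted bandwidth}}

Consistency can always be secured by a small increase of the bandwidth, computed from $c$ and the observed distances. Let $N_p(r)=\#\{i:d_{i,p}\le r\}$ and $r_j=h_{n,p}+2jc$.

\begin{proposition}\label{adjust}
In the setting of Theorem \ref{thm1}, let $j\ge0$ be the first integer with $N_p(r_{j+1})\le2N_p(r_j)$. Then \eqref{cons} holds when $r_j$ is used in place of $h_{n,p}$.
\end{proposition}

Enlarging a ball until its mass stops growing quickly is a familiar device for nondoubling measures; see, for example, \cite{Tol}.

\subsection{\rm\textit{Two counterexamples}}

\begin{proposition}\label{counter}
Let $\Hi=\ell^2$ and $K=\ind_{[0,1]}$. For each type of bandwidth there are two examples with $Y=\eta(\X)\in\{0,1\}$ that satisfy H1, H2 and all the bandwidth conditions of \cite[Theorem 1]{FFL}, and for which
\[
\liminf\E(\etahat_{n,p}(\X)-\eta(\X))^2\ge1/2 .
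\]
\begin{enumerate}[(i)]
\item In the first, $A(x,r)\to0$ at every point $x$ of the support.
\item In the second, $A(\X,r)\to0$ in probability as $r\downarrow0$, $F_p$ is the identity, and $\Prob(\beta=0)\to1$.
\end{enumerate}
\end{proposition}

Thus in Theorem \ref{thm1}(i) one can neither drop the condition $J\beta\to0$ nor weaken F3 to convergence in probability. Both examples come from a tree in $\ell^2$, in the manner of Preiss \cite{Pre}. The phenomenon in (ii) is the one found in \cite{Pes} for $k$-NN classification.

\appendix

\section{Proofs of auxiliary results}\label{aux}

\begin{proof}[Proof of Proposition \ref{suff}]
Put $R=h_{n,p}+c$. Then $R\to0$, and $N(R)\ge N(h_n)\to\infty$ by the first lines of the proof of Proposition \ref{weights}. On $G$, every $i\in S$ has $d_i\le R$. Under (i) this gives $|T_{n,p}|\le\max_{i\in S}|\eta(\X_i)-\eta(\X)|\to0$. Under (ii) it gives, with probability tending to one,
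\[
|T_{n,p}|\le\frac{c_2N(R)}{c_1|S|}\,\widehat A(R)\le\frac{c_2C}{c_1}\,\widehat A(R),
\]
which tends to zero by Lemma \ref{balls}. Now apply Theorem \ref{thm1}(ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{adjust}]
The index $j$ exists because $N_p\le n$. The bandwidth $h_n+2jc$ satisfies the same lower bound (a) or (b) as $h_n$, and together with $r_j$ it satisfies (H3.2). On $G$ we have $N(r_j+c)\le N_p(r_{j+1})\le2N_p(r_j)$. By Proposition \ref{suff}(ii), it remains to show that $r_j\to0$.

Fix $\delta>0$. With probability tending to one, $G$ occurs, $h_{n,p}\le\delta$ and $N(\delta)\ge1$. Let $l$ be the first index with $r_l\ge\delta+c$. Then $r_l\le\delta+3c$ and $N_p(r_l)\ge N(\delta)$. If $j>l$, the definition of $j$ gives $n\ge2^{j-l}N(\delta)$. So, whether or not $j>l$,
\[
r_j\le\delta+3c+2c\log_2\big(n/N(\delta)\big).
\]
Since $c\to0$ and $N(\delta)/n\to\mu(\B(\X,\delta))>0$, we get $\Prob(r_j>2\delta)\to0$.
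\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
\emph{The tree.} Let $\omega=(\omega_1,\omega_2,\dots)$ have independent letters $\omega_j\in\{0,\dots,4^j\}$, with $\Prob(\omega_j=0)=2^{-j-1}$ and the other values equally likely. Write $\omega|j$ for the word of the first $j$ letters, and $[w]$ for the cylinder of sequences beginning with the word $w$. Let $\eta(\omega)=1$ if $\omega$ contains a zero, and $\eta(\omega)=0$ otherwise. Then $\Prob(\eta=0)\ge1/2$. For every $\omega$, the average of $|\eta-\eta(\omega)|$ over $[\omega|j]$ tends to zero: it vanishes eventually if $\eta(\omega)=1$, and is at most $2^{-j-1}$ otherwise.

For the words $w$ of length $j-1$, choose distinct numbers $\rho_w\in(4^{-j},2\cdot4^{-j})$. Then choose $\tau_j\in(0,16^{-j}]$ so small that the intervals $D_w=[\rho_w-2\sum_{l\ge j}\tau_l,\ \rho_w]$ are pairwise disjoint and still lie in $(4^{-j},2\cdot4^{-j})$. This is possible because there are finitely many words of each length. Let $(\phi_w)$ be an orthonormal basis of $\ell^2$ indexed by the words. For a sequence $t$ with $0\le t_j\le\tau_j$, define
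\[
x_t(\omega)=\sum_{j\ge1}\Big(\tfrac12\big(\rho_{\omega|j-1}-\rho_{\omega|j}\big)-t_j\ind_{\{\omega_j=0\}}\Big)^{1/2}\phi_{\omega|j} .
\]
The radicands exceed $4^{-j-1}-16^{-j}\ge0$. If the longest common prefix $w$ of $\omega$ and $\omega'$ has length $j-1$, telescoping gives
\begin{equation}\label{dist}
\|x_t(\omega)-x_t(\omega')\|^2=\rho_w-\sum_{l\ge j}t_l\big(\ind_{\{\omega_l=0\}}+\ind_{\{\omega'_l=0\}}\big)\in D_w .
\end{equation}
Hence $x_t$ is a homeomorphism onto a compact set. We carry the law of $\omega$ and the function $\eta$ to this set, and put $\eta=0$ elsewhere.

\emph{The Besicovitch condition.} If $t=0$, then by \eqref{dist} every ball about $x_0(\omega)$ meets the support in a cylinder $[\omega|j]$, and $j\to\infty$ as the radius tends to zero. So $A(x,r)\to0$ on the whole support. If $t=\tau$, the ball of radius $r$ is still such a cylinder, unless $r^2\in D_w$ for a prefix $w$ of $\omega$. For each $r$ at most one word has $r^2\in D_w$, and its length tends to infinity as $r\downarrow0$. The exceptional set $[w]$ therefore has vanishing probability, and $A(\X,r)\to0$ in probability.

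\emph{A misleading ball.} Put $b_p(\omega)=(\rho_{\omega|p-1}-\tau_p)^{1/2}$, so that $2^{-p}<b_p<2^{1-p}$. Suppose that $t_p=\tau_p$ and $\eta(\omega)=0$, and let $w=\omega|p-1$. By \eqref{dist}, the set
\[
Q=\{\omega':\|x_t(\omega)-x_t(\omega')\|\le b_p(\omega)\}
\]
contains $[w0]$, and all its points with $\eta=0$ lie in $[\omega|p]$. Thus
\[
\Prob(\eta=0\mid Q)\le4^{-p}/2^{-p-1}=2^{1-p}.
\]
Let $p=p(n)\to\infty$ so slowly that every cylinder of length $p$ has probability at least $n^{-1/2}$. Then $Q$ contains a sample point with probability tending to one. Given that it does, the average of the responses in $Q$ has mean at least $1-2^{1-p}$. An estimator that averages over $Q$ therefore tends to $1$ on $\{\eta(\X)=0\}$, and the lower limit of its mean square error is at least $1/2$.

Take $h_n^*=2^{-p-1/2}$. Cylinders of length $p$ have diameter less than $h_n^*$, so $n\mu(\B(x,h_n^*))\ge\sqrt n$ on the support. This grows faster than $\log n$.

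\emph{Example (i).} Let $\X=x_0(\omega)$. Let $t$ equal $\tau_p$ in position $p$ and $0$ elsewhere, and let $F_p$ be the diagonal linear contraction taking each $x_0(\omega)$ to $x_t(\omega)$. Then $d(\X^p,\X)\le\sqrt{\tau_p}\le4^{-p}$, so H2 holds with $c=3\cdot4^{-p}$ and $q=0$. Take $h_{n,p}=b_p$ and $h_n=b_p-c$. Conditions (H3.1) and (H3.2) hold, $h_n\ge h_n^*$ for $p\ge4$, and $\etahat_{n,p}$ averages over $Q$.

\emph{Example (ii).} Let $\X=x_\tau(\omega)$, let $F_p$ be the identity, and take $h_n=b_{p(n)}$. Put $h_{n,p}=h_n+c$ with $c=\min(\delta_n,4^{-p})$, where $\delta_n$ is as in Section \ref{fine}. Again H2, (H3.1) and (H3.2) hold, and $h_n\ge h_n^*$. With probability tending to one no $d_i$ lies in $(h_n,h_{n,p}]$, and then $\beta=0$ and $\etahat_{n,p}$ averages over $Q$.

These bandwidths are of type (a). For type (b), take $k_n=\lceil n^{1/4}\rceil$, replace $h_n$ by $\max(h_n,H_n)$, and keep $h_{n,p}-h_n=c$. By the strong law of large numbers, $H_n\to0$ almost surely. Given $\X$, the count $N(h_n^*)$ is binomial with mean at least $\sqrt n$, so $\Prob(H_n\le h_n^*)\to1$. The estimator therefore changes only on an event of vanishing probability.
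\end{proof}

\section{Proofs of Lemma \ref{balls}, Proposition \ref{weights} and Theorems \ref{thm1} and \ref{thm2}}\label{main}

The first proof groups balls by mass, which is the standard peeling device of empirical process theory. Uniform bounds of this kind for larger classes of sets are proved in \cite{BDFM}. For concentric balls, Chebyshev's inequality is enough.

\begin{proof}[Proof of Lemma \ref{balls}]
By scaling, assume $2M\le1$. Fix $\varepsilon\in(0,1/4]$ and an integer $m\ge1$. Condition on $\X=x$ and put $g=|\eta-\eta(x)|\le1$. All balls below are centered at $x$, so they are nested.

For $l\ge m$, consider the class of balls $B$ with
\[
2^l\le n\mu(B)<2^{l+1}\qquad\text{and}\qquad\int_Bg\,d\mu\le\varepsilon\mu(B).
\]
If it is nonempty, let $I_l$ be its intersection and $U_l$ its union. Both are monotone limits of balls of the class, so $n\mu(I_l)\ge2^l$, $n\mu(U_l)\le2^{l+1}$ and $n\int_{U_l}g\,d\mu\le\varepsilon2^{l+1}$. The sum
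\[
V_l=\sum_{i=1}^n\big(g(\X_i)\ind_{U_l}(\X_i)-4\varepsilon\ind_{I_l}(\X_i)\big)
\]
has independent terms, bounded in absolute value by $\ind_{U_l}(\X_i)$. Its mean is at most $-\varepsilon2^{l+1}$ and its variance at most $2^{l+1}$. Hence $\Prob(V_l>0)\le\varepsilon^{-2}2^{-l-1}$. When $V_l\le0$, the sample average of $g$ is at most $4\varepsilon$ on every ball $B$ of the class, because $I_l\subset B\subset U_l$.

The union of the balls with $n\mu(B)<2^m$ has measure at most $2^m/n$. By Markov's inequality, it contains $4^m$ or more sample points with probability at most $2^{-m}$. Summing these bounds and integrating over $x$,
\[
\Prob\big(\widehat A(R_n)>4\varepsilon\big)\le\Prob\big(A(\X,R_n)>\varepsilon\big)+\Prob\big(N(R_n)<4^m\big)+(1+\varepsilon^{-2})2^{-m}.
\]
By F3, $A(\X,R_n)\to0$ almost surely along any subsequence on which $R_n\to0$ almost surely. So the first term tends to zero, and the second does by hypothesis. Finally let $m\to\infty$.
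\end{proof}

\begin{proof}[Proof of Proposition \ref{weights}]
Put $N=N(h_n)$. For type (b), $N\ge k_n$. For type (a), $N\ge N(h_n^*(\X))$, which given $\X$ is binomial with mean tending to infinity. In both cases $N\to\infty$.

When \eqref{small} holds,
\[
\sum_iW_iY_i-\eta(\X)-T=\sum_iW_ie_i+\sum_{i:\,d_i\le h_n}W_i\big(\eta(\X_i)-\eta(\X)\big).
\]
Given the curves, the errors $e_i=Y_i-\eta(\X_i)$ are independent and centered, with variance $\sigma^2$. So under \eqref{small} the conditional mean square of the left side is at most
\[
\kappa\sigma^2/N+\kappa^2\widehat A(h_n)^2,
\]
which tends to zero by Lemma \ref{balls}. Whether or not \eqref{small} holds, this conditional mean square is at most $\sigma^2+4M^2$. Bounded convergence gives the result. For the weights of $\etahat_n$ we have $T=0$, and \eqref{small} holds with $\kappa=c_2/c_1$ once $N\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
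\emph{Proof of (ii).} On $G$, $d_i\le h_n$ implies $d_{i,p}\le h_n+c\le h_{n,p}$. Therefore
\[
\sum_jK(d_{j,p}/h_{n,p})\ge c_1|S|\ge c_1N(h_n).
\]
So the weights $W_{i,p}$ satisfy \eqref{small} with $\kappa=c_2/c_1$ on $G\cap\{N(h_n)\ge1\}$, an event whose probability tends to one. By Proposition \ref{weights}, $\etahat_{n,p}(\X)-\eta(\X)-T_{n,p}\to0$ in mean square. Since $|T_{n,p}|\le2M$, this proves (ii).

\emph{Proof of (i).} If $i\in S$ and $|d_i-d_{i,p}|<c$, then by (H3.2)
\begin{equation}\label{arg}
\Big|\frac{d_{i,p}}{h_{n,p}}-\frac{d_i}{h_n}\Big|
\le\frac{|d_{i,p}-d_i|}{h_n}+\frac{d_{i,p}}{h_{n,p}}\cdot\frac{h_{n,p}-h_n}{h_n}
\le(1+C_2)\frac c{h_n}.
\end{equation}
If also $d_i>h_n$, then $K(d_i/h_n)=0$, so \eqref{lip} gives $K(d_{i,p}/h_{n,p})\le L(1+C_2)c/h_n+J$. On $G$ there are $\beta|S|$ such indices, and the denominator of the weights is at least $c_1|S|$. Hence, on $G$,
\[
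|T_{n,p}|\le\frac{2M}{c_1}\Big(L(1+C_2)\frac c{h_n}+J\beta\Big).
\]
The right side tends to zero by (H3.1) and the hypothesis on $J\beta$, and (ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We write $\lesssim$ for an inequality up to a constant independent of $n$ and $p$. Put $a_i=K(d_i/h_n)$ and $b_i=K(d_{i,p}/h_{n,p})$, with sums $a$ and $b$. Let $N=N(h_n)$, and let $Z$ count the indices with $|d_i-d_{i,p}|\ge c$. For these indices $|a_i-b_i|\le c_2$. For any other index, either $i\notin S$ and $a_i=b_i=0$, or \eqref{lip} and \eqref{arg} apply. Unless $a=b=0$, we have $\max(a,b)\ge c_1\max(|S|,N,1)$. By the triangle inequality,
\[
\Delta:=\sum_i\Big|\frac{a_i}a-\frac{b_i}b\Big|\le\frac{2\sum_i|a_i-b_i|}{\max(a,b)}\lesssim\frac c{h_n}+J\beta+\frac Z{\max(N,1)} .
\]
Also $\Delta\le2$. Conditioning on the curves, we obtain
\[
\E\big(\etahat_{n,p}(\X)-\etahat_n(\X)\big)^2\le(\sigma^2+M^2)\,\E\Delta^2\lesssim\E(c^2/h_n^2)+J^2\,\E\beta^2+\E\zeta^2,
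\]
where $\zeta=\min\{1,Z/\max(N,1)\}$. It remains to show that $\gamma_n\E\zeta^2\to0$.

Under the first alternative, use $\E\zeta^2\le\Prob(Z\ge1)\le n\,\E q$. Under the second, use
\[
\E\zeta^2\le\Prob(Z\ge2)+\Prob(N=0)+\E\big(\ind_{\{N\ge1\}}/N\big).
\]
Here $\Prob(Z\ge2)\le n^2\,\E q^2$. When $N\ge1$, the conditional variance of $\etahat_n(\X)$ is $\sigma^2\sum_i(a_i/a)^2\ge\sigma^2/N$. So the last term is at most $\sigma^{-2}\,\E(\etahat_n(\X)-\eta(\X))^2$, and all three terms are $o(1/\gamma_n)$.
\end{proof}

\end{document}
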